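# The information that sparse networks of correlations miss in high-temperature Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax entropy models describe a large neural population with a few correlations per neuron and discard the rest. We determine how much information is lost when the population is a high-temperature Ising system. Here this means that mean activities stay away from 0 and 1, and that the couplings are a sparse paramagnetic part plus an arbitrary matrix whose spectral width is below the inverse susceptibility of that part. Strong, weak and frustrated interactions may coexist, and none need be random. As the population grows, and then the number of correlations per neuron, the information per neuron missed by the best network converges to an explicit formula. It is half the difference between the normalized log-determinants of the thresholded and the full covariance matrix. Under related assumptions, a determinant also extends an exactly solved sparse model to all pairwise correlations, provided that the residual correlations are individually small. Both results follow from a structural theorem: in a paramagnetic system, the error of mean-field inversion is an approximately sparse matrix.

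## Introduction

A recording of $N$ neurons yields about $N^2/2$ pairwise correlations. The minimax entropy principle selects the subset whose maximum entropy model has the lowest entropy [1, 2]. This problem is solved exactly on trees [3]. Carcamo and Lynn extended the maximum entropy solution to generalized series-parallel (GSP) networks, which contain loops and $2N-3$ correlations, and selected these networks greedily [4]. They asked whether so few correlations can carry a macroscopic share of the information, and found about 11% of the independent entropy in mouse visual cortex. What remains unknown is how much lies in the correlations left out, and whether more general loops would recover it.

Two limits of the inverse Ising problem are classical [5]. Strong correlations on tree-like networks are handled by local formulas, while dense weak correlations are described by a Gaussian log-determinant. The Sessak–Monasson formula [6], the adaptive cluster expansion [5] and expectation consistent inference [7] combine the two heuristically, and Carcamo and Lynn propose their solution as a base for such approximations. Rigorous results treat the limits separately. On the dense side, they cover orthogonally invariant couplings [8, 9] and certain deterministic matrices [10]; see also [11] for first-order dynamics. On the sparse side, Montanari and Ren proved that the free energy is local under a spectral condition, and raised dense models as an open direction [12].

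Here we treat both kinds of correlation together, for deterministic systems at high temperature. First, we show that mean-field inversion is wrong only on an approximately sparse set of pairs. Second, we show that a change of the covariance that is small entry by entry alters the entropy by a log-determinant, as long as the system stays paramagnetic. Third, for the class described in the abstract, we compute the limit of the minimax entropy over all bounded-degree networks, with no restriction on their loops.

## Minimax Entropy Principle

An Ising model on states $x\in\{0,1\}^N$ has the form

$$P(x)\propto\exp\big(\tfrac12x^{\mathsf T}Jx+h\cdot x\big),$$

with $J$ symmetric. We allow $J$ a diagonal, which only shifts the fields. Every vector of means $m\in(0,1)^N$ is attained by exactly one $h$.

Given data with means $m$ and covariance $C$, the maximum entropy model $P_G$ has couplings on the network $G$ and matches $m$ and the entries of $C$ on $G$. Its entropy $S_G$, in nats, is the least cross-entropy $\langle-\log Q\rangle_{\rm data}$ among Ising models $Q$ on $G$. We write $P_{\rm all}$ and $S_{\rm all}$ for the complete network. The minimax entropy with $d$ correlations per neuron is

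$$S^*(d)=\min\{S_G:\ G\text{ has maximum degree at most }d\}.$$

Fix $\Lambda\ge2$. We call the means **regular** if $1/\Lambda\le m_i\le1-1/\Lambda$ for all $i$. We call $J$ **$\Lambda$-paramagnetic** if its operator norm satisfies $\|J\|\le\Lambda$ and, for every field $h$ and function $f$,

$$\operatorname{Var}f\le\Lambda\sum_i\mathbb E(\partial_if)^2,\qquad\partial_if=f|_{x_i=1}-f|_{x_i=0}.\tag{1}$$

This holds, for example, when Glauber dynamics has a spectral gap uniformly in the field. The **susceptibility** is $\chi(J)=\sup_h\|\operatorname{Cov}x\|$, and Eq. (1) gives $\chi(J)\le\Lambda$. The **width** of a symmetric matrix is its largest eigenvalue minus its smallest.

Independent neurons are paramagnetic, with $\chi=1/4$. So are disjoint clusters of bounded size with arbitrary bounded couplings. Adding any matrix of width below $1/\chi$ preserves the property, with a larger $\Lambda$ (Lemma 1).

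Below, $K$, $c$ and $\gamma$ denote positive constants that depend only on $\Lambda$ and may change from line to line. The Frobenius norm is $\|\cdot\|_F$. The matrix $X^\theta$ is $X$ with all entries of modulus at most $\theta$ set to zero.

## Structure of Mean-Field Inversion

Mean-field inversion estimates the couplings by $-C^{-1}$. Its error is the self-energy

$$\Sigma=J+C^{-1}.$$

**Theorem 1.** *There is an exponent $p\in(1,2)$, depending only on $\Lambda$, such that every Ising model with $\Lambda$-paramagnetic couplings and regular means satisfies $\|\Sigma\|_{\ell^p\to\ell^p}\le K$. In particular, $\sum_j|\Sigma_{ij}|^p\le K$ for every neuron $i$.*

Thus $\Sigma^\theta$ has at most $K\theta^{-p}$ entries per row, and

$$\|\Sigma-\Sigma^\theta\|_F^2\le K\theta^{2-p}N.\tag{2}$$

The couplings themselves need not have this property. If they are all of size $N^{-1/2}$, the sum $\sum_j|J_{ij}|^p$ diverges like $N^{1-p/2}$. The theorem says that such dense parts cancel between $J$ and $C^{-1}$, whatever strong interactions are also present.

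## Exact Models with All Correlations

Formally, $\Sigma$ is the gradient of $\log\det C-2S$ with respect to $C$. Since it is approximately sparse, this quantity should not respond to small changes spread over many pairs. The next theorem makes this precise.

**Theorem 2.** *Let $P$ be an Ising model with couplings $J$, regular means $m$ and covariance $C$. Let $\Gamma$ be symmetric with $\Lambda^{-1}\preceq\Gamma\preceq\Lambda$, and put*

$$\epsilon=\frac1N\sum_{ij}(\Gamma_{ij}-C_{ij})^4,\qquad\Gamma_t=(1-t)C+t\Gamma,\qquad J_t=J+C^{-1}-\Gamma_t^{-1}.$$

*Suppose that $J_t$ is $\Lambda$-paramagnetic for all $t\in[0,1]$. Then the model $\hat P$ with couplings $\hat J=J+C^{-1}-\Gamma^{-1}$ and means $m$ has a covariance $\hat C$ and an entropy that satisfy*

$$\|\hat C-\Gamma\|_F^2\le K\epsilon^\gamma N,\qquad\Big|S(\hat P)-S(P)-\frac12\log\frac{\det\Gamma}{\det C}\Big|\le K\epsilon^\gamma N.$$

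Starting from a sparse model gives the following.

**Corollary 1.** *Let the data have regular means and covariance $\Lambda^{-1}\preceq C\preceq\Lambda$. Let $P_G$ have $\Lambda$-paramagnetic couplings $J_G$ and covariance $C_G$. Put $A=C_G^{-1}-C^{-1}$ and $\epsilon=N^{-1}\sum_{ij}(C-C_G)_{ij}^4$, and suppose that*

$$\chi(J_G)\operatorname{width}(A)\le1-1/\Lambda.\tag{3}$$

*Then*

$$S_{\rm all}\le S_G+\frac12\log\frac{\det C}{\det C_G}+K\epsilon^\gamma N.\tag{4}$$

*If also the couplings of $P_{\rm all}$ satisfy $\|J_{\rm all}\|_F^2\le\Lambda N$, then Eq. (4) is an equality up to $K\epsilon^\gamma N$. In that case, the model $\hat P$ with couplings $J_G+A$ and the measured means satisfies $D_{\rm KL}(P_{\rm all}\|\hat P)\le K\epsilon^\gamma N$.*

For a GSP network, $S_G$, $J_G$ and $C_G$ are all computed exactly in [4]. Two matrix inverses and two determinants then account for every remaining correlation. If the residuals $C-C_G$ are of order $N^{-1/2}$, the error per neuron decays as a power of $N$. The 1 in Eq. (3) cannot be replaced by a larger constant (see Materials and Methods).

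## Limit of the Minimax Entropy

Corollary 1 assumes that a good sparse network is given. Our main result needs no such network, and no assumption that correlations are weak or separated in size.

Fix $\Lambda$, $\chi$ and $w$ with $\chi w<1$. Consider Ising models $P$ with regular means and couplings

$$J=J^\circ+A.\tag{5}$$

Here $J^\circ$ is $\Lambda$-paramagnetic, has at most $\Lambda$ nonzero entries per row, and has $\chi(J^\circ)\le\chi$. The matrix $A$ is any symmetric matrix of width at most $w$. Taking $J^\circ=0$ covers all couplings of width at most $w<4$, which is the usual spectral condition [13, 14] in $\{0,1\}$ units.

The eigenvalues of $C$ lie in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ that does not depend on $N$ (Lemmas 1 and 2). For symmetric $X$ with eigenvalues $\lambda_k$, write $\log\det_+X=\sum_k\log\max(\lambda_k,\lambda_-)$.

**Theorem 3.** *Take any sequence of such models with $N\to\infty$, each serving as its own data. Pass to a subsequence along which the limits in $N$ below exist for all positive integers $d$ and $1/\theta$. Then*

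$$\mathcal D:=\lim_{d\to\infty}\lim_{N\to\infty}\frac{S^*(d)-S(P)}N=\lim_{\theta\to0}\lim_{N\to\infty}\frac{\log\det_+C^\theta-\log\det C}{2N}.\tag{6}$$

*Moreover,*

$$\frac W{4\lambda_+^2}\le\mathcal D\le\frac W{4\lambda_-^2},\qquad W=\lim_{\theta\to0}\lim_{N\to\infty}\frac{\|C-C^\theta\|_F^2}N,$$

*and $\mathcal D=0$ if and only if $\lim_{\theta\to0}\lim_{N\to\infty}\|J-J^\theta\|_F^2/N=0$.*

*The same limit results if $S^*(d)$ is replaced by the least cross-entropy of a model with at most $dN$ edges, of any degrees, whose couplings satisfy $\sum_{(ij)}J_{ij}^2\le dN$.*

The left side of Eq. (6) is an optimization over all networks, with an inverse Ising problem for each. The right side needs only two spectra. Within this class, sparse networks capture all the information exactly when the weak correlations have negligible total square per neuron. A Sherrington–Kirkpatrick component of any fixed positive strength leaves an extensive amount that no bounded-degree network recovers.

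## Discussion

In these high-temperature systems, information divides into two parts. One is carried by a sparse network and requires an Ising calculation. The other is spread over many weak correlations and has a Gaussian value. The form of the Gaussian correction is familiar from the approximations of [5–7]. What is proved here is its asymptotic exactness in the presence of strong interactions, and its identification with the gap left by the best sparse network.

The assumptions matter. Bounded susceptibility excludes critical systems and strong collective modes. We have not checked the assumptions on the recordings in [4], whose large leading eigenvalues [15] probably violate them. The exponent $\gamma$ may be small. Theorem 3 gives no rate in $d$ and no efficient way to find the optimal network.

## Materials and Methods

We repeatedly use the following identity. If $P$ and $P'$ have equal means and covariances $C$ and $C'$, and $Q$ is an Ising model with couplings $J^Q$, then

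$$\langle-\log Q\rangle_P-\langle-\log Q\rangle_{P'}=\tfrac12\operatorname{tr}J^Q(C'-C).\tag{7}$$

### Adding Couplings

The first lemma follows the argument of Bauerschmidt and Bodineau [13].

**Lemma 1.** *Suppose that $J$ satisfies Eq. (1) in every field and $\chi(J)\le\chi$. Let $0\preceq A\preceq w$ with $\chi w<1$. Then, in every field, $J+A$ satisfies Eq. (1) with constant $\Lambda/(1-\chi w)$, and its covariance satisfies $C\preceq(\chi^{-1}-A)^{-1}$.*

*Proof.* Draw $x$ from the model with couplings $J+A$, and set $\phi=A^{1/2}x+g$ with $g$ standard Gaussian. Given $\phi$, the state $x$ has couplings $J$ and fields $h+A^{1/2}\phi$. Its conditional covariance therefore satisfies $C_\phi\preceq\chi$. The negative log-density of $\phi$ has Hessian $H_\phi=I-A^{1/2}C_\phi A^{1/2}\succeq1-\chi w$.

We have $\nabla\mathbb E[f|\phi]=A^{1/2}b$, where $b=\operatorname{Cov}(x,f|\phi)$ and $|b|^2\le\chi\operatorname{Var}(f|\phi)$. The Brascamp–Lieb inequality [16] bounds the variance of a function $F(\phi)$ by $\mathbb E[\nabla F^{\mathsf T}H_\phi^{-1}\nabla F]$. Hence

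$$\operatorname{Var}f\le\mathbb E\big[\operatorname{Var}(f|\phi)+b^{\mathsf T}A^{1/2}H_\phi^{-1}A^{1/2}b\big]\le\frac{\mathbb E\operatorname{Var}(f|\phi)}{1-\chi w}.$$

Applying Eq. (1) conditionally proves the first claim. For $f=u\cdot x$, the Woodbury identity shows that the bracket equals $u^{\mathsf T}(C_\phi^{-1}-A)^{-1}u$. This proves the second. ∎

Multiples of the identity only shift the fields, so the first claim applies to any $A$ of width at most $w$. In particular, if $J$ is $\Lambda$-paramagnetic and $\|B\|\le r:=1/(4\Lambda)$, then $J+B$ is $2\Lambda$-paramagnetic.

### Gaussian Smoothing

Let $J$ be $\Lambda$-paramagnetic, with regular means. Put $M=J+(\Lambda+1)I$, so that $I\preceq M\preceq K$, and shift $h$ so that $P\propto e^{x^{\mathsf T}Mx/2+h\cdot x}$. Set $z=Mx+g$ with $g\sim\mathcal N(0,M)$. Then $z$ has density proportional to $e^{-U}$, where

$$U(z)=\tfrac12z^{\mathsf T}M^{-1}z-\sum_i\log(1+e^{z_i+h_i}).$$

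Given $z$, the $x_i$ are independent, with means $\pi_i=(1+e^{-z_i-h_i})^{-1}$ and variances $v_i=\pi_i(1-\pi_i)$.

**Lemma 2.** *There is $\kappa\le K$ such that $\operatorname{Var}f(z)\le\kappa\,\mathbb E|\nabla f|^2$ for all smooth $f$. Moreover, $\mathbb E[v_iv_j]\ge c$ for all $i,j$, and $C\succeq c$.*

*Proof.* Let $F(x)=\mathbb E_gf(Mx+g)$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le\|M\|\,\mathbb E|\nabla f|^2+\operatorname{Var}F$.

Flipping $x_i$ translates $z$ by $\pm Me_i$. Translating $g$ by $sMe_i$ multiplies its density by $e^{sg_i-s^2M_{ii}/2}$, which has second moment $e^{s^2M_{ii}}$. Integrating along the translation and using Cauchy–Schwarz gives

$$(\partial_iF(x))^2\le e^{\|M\|}\,\mathbb E_g\big[(M\nabla f)_i^2(Mx+g)\big].$$

Equation (1) now bounds $\operatorname{Var}F$ by $K\,\mathbb E|\nabla f|^2$.

It follows that $\operatorname{Var}z_i\le\kappa$. Since $\mathbb E\pi_i=m_i$ is regular, Chebyshev's inequality forces $|\mathbb Ez_i+h_i|\le K$. Thus $v_i\ge c$ with probability at least $2/3$, and $\mathbb E[v_iv_j]\ge c$. Finally, $C\succeq\mathbb E\operatorname{Cov}(x|z)=\operatorname{diag}(\mathbb Ev_i)\succeq c$. ∎

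### Proof of Theorem 1

We write the self-energy as the time integral of a memory kernel. The construction combines the Helffer–Sjöstrand representation [17] with Mori's projection [18]; Bourgain used a similar projection in homogenization [19]. The gain in exponent is in the spirit of Meyers [20].

Since $\operatorname{Cov}z=M+MCM$, the Woodbury identity gives

$$R:=M^{-1}-(\operatorname{Cov}z)^{-1}=(C^{-1}+M)^{-1}=\big(\Sigma+(\Lambda+1)I\big)^{-1},\qquad c\preceq R\preceq I.$$

Let $D=\operatorname{diag}(v_i)$ and $H=\nabla^2U=M^{-1}-D$. Then $\|H\|\le1$, and the derivatives $v_i'=dv_i/dz_i$ satisfy $|v_i'|\le1$. Let $\mathcal L=-\nabla^2_{\rm Lap}+\nabla U\cdot\nabla$ be the nonnegative Langevin generator, where $\nabla^2_{\rm Lap}$ is the Laplacian. Let $T_t=e^{-t\mathcal L}$, acting componentwise on vector fields.

We use two standard facts [21]. The Langevin flow $Z_t$ has a Jacobian $Y_t$ that solves $\dot Y=-H(Z_t)Y$, so $\|Y_t\|\le e^t$. Also, $\nabla T_tf=e^{-t(\mathcal L+H)}\nabla f$.

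By Lemma 2, the square-integrable gradient fields form a closed subspace $\mathcal G$, which contains the constant fields. The semigroup $e^{-t(\mathcal L+H)}$ preserves $\mathcal G$. By the spectral theorem for $\mathcal L$, its norm on $\mathcal G$ is at most $e^{-t/\kappa}$. Hence $\mathcal L+H\ge1/\kappa$ on $\mathcal G$.

For $u\in\mathbb R^N$, define the vector field $\xi_t$ by

$$\partial_t\xi_t=-(\mathcal L+H)\xi_t+\mathbb E[H\xi_t],\qquad\xi_0=(D-\mathbb ED)u.\tag{8}$$

The initial field lies in the domain of $\mathcal L$, and it is the gradient of $f_0=u\cdot\pi-u^{\mathsf T}(\mathbb ED)z$. The last term of Eq. (8) is a bounded operator with values in the constant fields, so $\xi_t\in\mathcal G$. Taking expectations shows that $\mathbb E\xi_t=0$ for all $t$. Define the matrices $R_t$ by

$$R_tu=\mathbb E[D\xi_t]=-\mathbb E[H\xi_t].$$

*Step 1: decay in $\ell^2$.* Because $\xi_t$ is centered, the last term of Eq. (8) is orthogonal to it. So $\frac d{dt}\mathbb E|\xi_t|^2\le-\frac2\kappa\mathbb E|\xi_t|^2$, and

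$$\|R_t\|_{\ell^2\to\ell^2}\le e^{-t/\kappa}.\tag{9}$$

*Step 2: the integral formula.* Define $\Theta(\nabla f)=\operatorname{Cov}(z,f)$, which is a bounded linear map on $\mathcal G$. Integration by parts gives $\Theta((\mathcal L+H)\xi)=\mathbb E\xi$. For a constant field $b$, we have $\Theta(b)=(\operatorname{Cov}z)b$. Therefore $\frac d{dt}\Theta(\xi_t)=-(\operatorname{Cov}z)R_tu$. Since $\xi_t\to0$,

$$\operatorname{Cov}(z,f_0)=(\operatorname{Cov}z)\int_0^\infty R_tu\,dt.$$

On the other hand, $\operatorname{Cov}(z,\nabla U)=I$ and $\pi=M^{-1}z-\nabla U$. These give $\operatorname{Cov}(z,f_0)=(\operatorname{Cov}z)(R-\mathbb ED)u$. Thus

$$R=\mathbb ED+\int_0^\infty R_t\,dt.\tag{10}$$

*Step 3: growth in $\ell^4$.* Consider centered $C^1$ fields $\xi$ that are bounded and have a bounded Jacobian $\nabla\xi$. Define the Schatten norm

$$|||\xi|||=\big(\mathbb E\operatorname{tr}[(\nabla\xi\,\nabla\xi^{\mathsf T})^2]\big)^{1/4}.$$

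For a centered scalar $f$, apply Lemma 2 to $f$ and to $f^2$:

$$\mathbb Ef^4\le4\kappa\big(\mathbb Ef^4\,\mathbb E|\nabla f|^4\big)^{1/2}+\kappa^2\,\mathbb E|\nabla f|^4.$$

This implies $\mathbb Ef^4\le K\,\mathbb E|\nabla f|^4$. The numbers $|\nabla\xi_i|^2$, for the components $\xi_i$ of $\xi$, are the diagonal entries of $\nabla\xi\,\nabla\xi^{\mathsf T}$. Hence

$$\sum_i\mathbb E\xi_i^4\le K\,|||\xi|||^4.\tag{11}$$

The Jacobian of $T_t\xi$ is the average of $\nabla\xi(Z_t)Y_t$ over the flow. By Jensen's inequality and stationarity, $|||T_t\xi|||\le e^t|||\xi|||$.

Let $\mathcal V\xi=\mathbb E[H\xi]-H\xi$, which is again centered. Its Jacobian is $\operatorname{diag}(v_i'\xi_i)-H\nabla\xi$, so Eq. (11) gives $|||\mathcal V\xi|||\le K|||\xi|||$. The initial field has a diagonal Jacobian, and $|||\xi_0|||\le|u|_4$.

Equation (8) reads $\partial_t\xi=-\mathcal L\xi+\mathcal V\xi$. The $n$th term of its Dyson series in $\mathcal V$ has norm $|||\cdot|||$ at most $e^t(Kt)^n|u|_4/n!$. Applying Eq. (11) to each term and summing gives

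$$\|R_t\|_{\ell^4\to\ell^4}\le Ke^{Kt}.\tag{12}$$

*Step 4: interpolation.* Apply the Riesz–Thorin theorem to Eqs. (9) and (12). For some $q\in(2,4)$ depending only on $\Lambda$, it gives $\|R_t\|_{\ell^q\to\ell^q}\le Ke^{-t/(2\kappa)}$. By Eq. (10), $R$ has norm at most $K$ on $\ell^q$.

Since $\|I-R\|\le1-c$, a second interpolation lets us move $q$ closer to 2 so that $\|I-R\|_{\ell^q\to\ell^q}\le1-c/2$. The Neumann series then bounds $R^{-1}$, and hence $\Sigma$, on $\ell^q$. By symmetry, the same bound holds on $\ell^p$ with $p=q/(q-1)$. ∎

We record one consequence. Suppose that $\|\Delta\|\le K$ and $\sum_{ij}\Delta_{ij}^4=\epsilon N$. Interpolating between the second and fourth powers gives $\sum_{ij}|\Delta_{ij}|^q\le K\epsilon^{(q-2)/2}N$. Hölder's inequality then yields

$$|\operatorname{tr}\Sigma\Delta|\le K\epsilon^\gamma N.\tag{13}$$

### Proof of Theorem 2

The argument is an approximate Hamilton–Jacobi equation closed by convexity, a method inspired by [22]. Put $y=x-m$ and

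$$\Phi(J')=\min_b\log\sum_x\exp\big(\tfrac12y^{\mathsf T}J'y+b\cdot y\big).$$

This function is smooth and convex. Its gradient is $C'/2$, where $C'$ is the covariance of the model with couplings $J'$ and means $m$. The entropy of that model is $\Phi(J')-\frac12\operatorname{tr}J'C'$.

The second derivative of $\Phi$ in direction $B$ is at most $\operatorname{Var}(\frac12y^{\mathsf T}By)$. We have $\partial_i(\frac12y^{\mathsf T}By)=(By)_i+B_{ii}(\frac12-x_i)$. By Eq. (1), the second derivative is therefore at most $K\|B\|_F^2$ wherever $J'$ is $2\Lambda$-paramagnetic.

For symmetric $B$ with $\|B\|\le r$, take $J'=J_t+B$, which is $2\Lambda$-paramagnetic. Define

$$\Psi(t,B)=\Phi(J')-\tfrac12\operatorname{tr}J'\Gamma_t-\tfrac12\log\det\Gamma_t,\qquad E(t,B)=C'-\Gamma_t.$$

Then $\Psi$ is convex in $B$, with gradient $E/2$. The bound on the second derivative gives

$$\|E(t,B)-E(t,0)\|_F\le K\|B\|_F.\tag{14}$$

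Let $\Delta=\Gamma-C$, so that $\dot J_t=\Gamma_t^{-1}\Delta\Gamma_t^{-1}$. We differentiate in $t$ and use the identity

$$\Gamma_t^{-1}E\Gamma_t^{-1}=\Gamma_t^{-1}-C'^{-1}+\Gamma_t^{-1}EC'^{-1}E\Gamma_t^{-1}.$$

The result is

$$2\partial_t\Psi=-\operatorname{tr}\big[(J'+C'^{-1})\Delta\big]+\operatorname{tr}\big[\Delta\Gamma_t^{-1}EC'^{-1}E\Gamma_t^{-1}\big].$$

The first term contains the self-energy of the perturbed model, so Eq. (13) applies to it. In the second term, every factor other than $E$ has bounded operator norm, by Lemma 2. Thus

$$|\partial_t\Psi(t,B)|\le K\big(\epsilon^\gamma N+\|E(t,B)\|_F^2\big).\tag{15}$$

Put $e(t)=\|E(t,0)\|_F^2$. Since $E(0,0)=0$, we have $\Psi(0,B)-\Psi(0,0)\le K\|B\|_F^2$. Integrate Eq. (15) at $B$ and at $0$, and use Eq. (14) and convexity:

$$\tfrac12\operatorname{tr}BE(t,0)\le\Psi(t,B)-\Psi(t,0)\le K_1\Big(\|B\|_F^2+\epsilon^\gamma N+\int_0^te\Big).$$

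Because $\|E(t,0)\|\le K$, we may choose $B=sE(t,0)$ with a constant $s>0$ so small that $\|B\|\le r$ and $K_1s\le1/4$. This gives $e(t)\le K(\epsilon^\gamma N+\int_0^te)$. Gronwall's inequality yields $e(t)\le K\epsilon^\gamma N$, which is the first claim.

Equation (15) now gives $|\Psi(1,0)-\Psi(0,0)|\le K\epsilon^\gamma N$. The endpoint values are

$$\Psi(0,0)=S(P)-\tfrac12\log\det C,\qquad\Psi(1,0)=S(\hat P)-\tfrac12\log\det\Gamma+\tfrac12\operatorname{tr}\hat JE(1,0).$$

The last trace is at most $K\sqrt{Ne(1)}$ in modulus. Since $\epsilon\le K$, halving $\gamma$ proves the second claim. ∎

### Proof of Corollary 1 and Sharpness

Let $a$ and $b$ be the smallest and largest eigenvalues of $A$. Since $C-C_G$ has zero trace, $a\le0\le b$. Equation (3) then gives $b<1/\chi(J_G)$, so $C_G^{-1}-b\succ0$.

For positive definite $X$, the condition $a\preceq C_G^{-1}-X^{-1}\preceq b$ is equivalent to

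$$(C_G^{-1}-a)^{-1}\preceq X\preceq(C_G^{-1}-b)^{-1}.$$

This condition is convex in $X$, and it holds at $X=C_G$ and at $X=C$. By Lemma 1, Theorem 2 applies with $P=P_G$ and $\Gamma=C$, after enlarging $\Lambda$.

Equation (7) shows that the cross-entropy of the data under $\hat P$ is within $K\epsilon^\gamma N$ of $S(\hat P)$. That cross-entropy equals $S_{\rm all}+D_{\rm KL}(P_{\rm all}\|\hat P)$, which proves Eq. (4).

If $\|J_{\rm all}\|_F^2\le\Lambda N$, apply Eq. (7) with $Q=P_{\rm all}$. It gives

$$S_{\rm all}\ge\langle-\log P_{\rm all}\rangle_{\hat P}-K\epsilon^\gamma N\ge S(\hat P)-K\epsilon^\gamma N.$$

The remaining claims follow. ∎

For sharpness, take $G$ empty and use spins $2x_i-1$. Choose $\alpha N$ random rows of a Hadamard matrix. To draw a state, pick one of these rows $u$ and a sign uniformly, and sample independent spins with means $\pm\sqrt\eta\,u$.

The spin covariance is $(1-\eta)I+(\eta/\alpha)\Pi$, where $\Pi$ projects onto the chosen rows. By Hoeffding's inequality its off-diagonal entries tend to zero, so $\epsilon\to0$. The left side of Eq. (3) is below $1/(1-\eta)$.

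The entropy per spin is at least $\log2-\sum_{k\ge1}\eta^k/[2k(2k-1)]$. As $\alpha\to0$, the formula in Eq. (4) tends instead to $\log2-\sum_{k\ge1}\eta^k/(2k)$, which is strictly smaller. So for every $\eta\in(0,1)$, Eq. (4) fails when $\alpha$ is small enough.

### From Approximate to Exact Matching

The entropy $S_G$ is defined by exact constraints, while Theorem 2 matches correlations only approximately. The next lemma closes this gap.

**Lemma 3.** *For all $d$ and $\eta>0$ there is $\delta_0>0$, depending also on $\Lambda$, with the following property. Let the data be an Ising model $P$ with $\Lambda$-paramagnetic couplings and regular means, and let $G$ have maximum degree at most $d$. If $\hat P$ has the same means and $\sum_{(ij)\in G}(\hat C_{ij}-C_{ij})^2\le\delta_0N$, then $S_G\ge S(\hat P)-\eta N$.*

*Proof.* Let $L$ be the coupling matrix of $P_G$, with zero diagonal. The function $f=-\log P_G$ is nonnegative, and so is its multilinear extension to $[0,1]^N$. With $\pi$ and $v$ as in Lemma 2, we have $\mathbb Ef(\pi)=S_G\le N\log2$.

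Fix a matching in $G$. Let $\zeta$ be uniform random signs, independent except that $\zeta_i\zeta_j$ has the sign of $L_{ij}$ on each matched pair. The point with coordinates $\pi_i+v_i\zeta_i$ lies in $[0,1]^N$. Averaging $f$ at this point over $\zeta$ gives

$$0\le f(\pi)-\sum_{\text{matched }(ij)}|L_{ij}|v_iv_j.$$

Average over $z$, apply Lemma 2, and cover $G$ by $2d$ matchings. The row sums $\rho_i=\sum_j|L_{ij}|$ then satisfy $\sum_i\rho_i\le KdN$.

Fix $\eta'>0$. Choose $t_0\ge2$ with $\sqrt{Kd}/t_0\le\eta'$, and put $t_{k+1}=t_k^4$. By the pigeonhole principle, some $t=t_k$ with $k\le\lceil Kd/\eta'\rceil$ satisfies $\sum_{t<\rho_i\le t^4}\rho_i\le\eta'N$. Let $X=\{i:\rho_i>t^4\}$, and let $V$ be its complement. Then $|X|\le KdN/t^4$.

With $y=x-m$, write

$$P_G(x_V|x_X)=\exp\big(\mathcal H(y_V)+y_V^{\mathsf T}L_{VX}y_X\big)\big/Z(y_X),$$

where $\mathcal H$ is quadratic with couplings $L_{VV}$. The function $\log Z$ is convex and $\mathbb Ey_X=0$. Jensen's inequality and the Gibbs variational principle give

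$$\langle\log Z(y_X)\rangle_P\ge\log Z(0)\ge S(\hat P)-|X|\log2+\langle\mathcal H\rangle_{\hat P}.$$

Since $S_G\ge\langle-\log P_G(x_V|x_X)\rangle_P$, we obtain

$$S_G\ge S(\hat P)-|X|\log2-\Big|\sum_{(ij)\in G,\ i,j\in V}L_{ij}(\hat C_{ij}-C_{ij})\Big|-\sum_{i\in V}\rho_i\Big(\sum_{j\in X}C_{ij}^2\Big)^{1/2}.$$

The first sum is at most $t^4\sqrt{\delta_0}\,N$. In the last sum, use $\|C\|\le\Lambda$. Rows with $\rho_i\le t$ contribute at most $t\Lambda\sqrt{N|X|}\le\Lambda\eta'N$, and the other rows contribute at most $\Lambda\eta'N$. Also $|X|\le\eta'^2N$. Choosing $\eta'$ and then $\delta_0$ small proves the lemma. ∎

### Proof of Theorem 3

Constants may now depend on $\chi$ and $w$. We may assume that $w>0$ and, after shifting fields, that $0\preceq A\preceq w$. By Lemma 1, $J$ is $K$-paramagnetic.

*Step 1: the sparse part of a matrix.* Fix a nonprincipal ultrafilter on the subsequence, and take all limits in $N$ along it. For sequences of complex matrices with bounded operator norm, put

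$$\tau(X)=\lim N^{-1}\operatorname{tr}X,\qquad\|X\|_\tau^2=\tau(X^*X).$$

Identify sequences at distance zero. The result is a von Neumann algebra $\mathcal M$ with a faithful normal trace.

Let $\mathcal A_0$ consist of the sequences with a bounded number of nonzero entries in each row and column. It is a unital $*$-subalgebra. We use two standard facts [23]:

- The elements of $\mathcal M$ that are $\|\cdot\|_\tau$-limits of elements of $\mathcal A_0$ form a von Neumann subalgebra $\mathcal A$. In particular, $\mathcal A$ is closed under inverses.
- Orthogonal projection onto $\mathcal A$, written $X\mapsto\bar X$, maps $\mathcal M$ to $\mathcal A$ and preserves the order $\preceq$.

We also use that a Lipschitz function of a Hermitian matrix is Lipschitz in the Frobenius norm, with the same constant.

This projection is thresholding. Indeed, $X^\theta\in\mathcal A_0$, because the rows and columns of $X$ have bounded length. For $\theta'<\theta$,

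$$\|X^{\theta'}-X^\theta\|_\tau^2=\|X^{\theta'}\|_\tau^2-\|X^\theta\|_\tau^2,$$

so $X^\theta$ converges as $\theta\to0$. The entries of $X-X^\theta$ are at most $\theta$ in modulus, so $\tau(Y(X-X^\theta))\to0$ for each $Y\in\mathcal A_0$. Hence $X^\theta\to\bar X$.

Since $\bar C\succeq\lambda_-$, the right side of Eq. (6) equals

$$\mathcal D_0=\tfrac12\big(\tau\log\bar C-\tau\log C\big).$$

*Step 2: a sparse model.* Equation (2) shows that $\Sigma\in\mathcal A$. Therefore

$$\Omega:=\Sigma-J^\circ=A+C^{-1}\in\mathcal A.$$

Lemma 1 gives $\Omega\succeq1/\chi>w$. The condition $0\preceq A\preceq w$ is thus equivalent to

$$\Omega^{-1}\preceq C\preceq(\Omega-w)^{-1}.\tag{16}$$

Both bounds lie in $\mathcal A$, so $\bar C$ also satisfies Eq. (16). It follows that $\bar A_*:=\Omega-\bar C^{-1}$ lies in $\mathcal A$ and has its spectrum in $[0,w]$.

Fix $\delta\in(0,1)$ and choose $Y\in\mathcal A_0$ within $\delta/2$ of $\bar A_*$. We may take $Y$ real symmetric, because $\bar A_*$ is invariant under transposition and entrywise conjugation. Clipping the eigenvalues of $Y$ to $[0,w]$ does not increase its distance from $\bar A_*$.

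On an interval containing the spectra of all the matrices $Y$, approximate the clipping function within $\delta/2$ by a polynomial with values in $[0,w]$. Applying this polynomial to $Y$ gives real symmetric matrices $A'$ with

$$A'\in\mathcal A_0,\qquad0\preceq A'\preceq w\ \text{ for every }N,\qquad\|A'-\bar A_*\|_\tau\le\delta.$$

Put $\Gamma=(\Omega-A')^{-1}$. Then $\|\Gamma-\bar C\|_\tau\le K\delta$.

Both $C$ and $\Gamma$ satisfy Eq. (16), and so does each $\Gamma_t$ between them. The couplings $J_t=J^\circ+(\Omega-\Gamma_t^{-1})$ are therefore $K$-paramagnetic by Lemma 1, with $K$ independent of $\delta$. Theorem 2 applies, and the resulting model $\hat P$ has couplings $\hat J=J^\circ+A'$ of bounded degree.

To bound $\epsilon$, let $\Delta=\Gamma-C$. Since $\Delta^\delta\in\mathcal A_0$ is orthogonal to $C-\bar C$,

$$\|\Delta^\delta\|_\tau^2=\tau(\Delta^\delta\Delta)=\tau\big(\Delta^\delta(\Gamma-\bar C)\big)\le K\delta\|\Delta^\delta\|_\tau.$$

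Also $\sum_{ij}\Delta_{ij}^4\le\delta^2\|\Delta\|_F^2+K\|\Delta^\delta\|_F^2$. Hence $\lim\epsilon\le K\delta^2$, and Theorem 2 gives

$$\|\hat C-\Gamma\|_\tau\le K\delta^\gamma,\qquad\Big|\lim\frac{S(\hat P)-S(P)}N-\mathcal D_0\Big|\le K\delta^\gamma.\tag{17}$$

*Step 3: the upper bound.* Once $d$ exceeds the degree of $\hat J$, Eq. (7) gives

$$S^*(d)\le S(\hat P)+\tfrac12\operatorname{tr}\hat J(\hat C-C).$$

Since $\hat J\in\mathcal A_0$, we have $\tau(\hat J(\hat C-C))=\tau(\hat J(\hat C-\bar C))$, which is at most $K\delta^\gamma$. Letting $d\to\infty$ and then $\delta\to0$ shows that $\mathcal D\le\mathcal D_0$.

*Step 4: the lower bound.* Now fix $d$ and $\eta$. For every network $G$ with at most $dN$ edges, Cauchy–Schwarz gives

$$\frac1N\sum_{(ij)\in G}(\hat C_{ij}-C_{ij})^2\le\frac2N\|\hat C-\Gamma\|_F^2+2\sqrt{d\epsilon}.\tag{18}$$

For small $\delta$, the limit of the right side is below the constant $\delta_0$ of Lemma 3. That lemma and Eq. (17) give

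$$\lim\frac{S^*(d)-S(P)}N\ge\mathcal D_0-\eta-K\delta^\gamma.$$

Letting $\delta$ and $\eta$ tend to zero shows that $\mathcal D\ge\mathcal D_0$. This proves Eq. (6).

For the variant with arbitrary degrees, Step 3 is unchanged, because $\|\hat J\|_F^2\le KN$. In Step 4, Eq. (7) and Cauchy–Schwarz with Eq. (18) replace Lemma 3.

*Step 5: when the gap vanishes.* Put $g(s)=\tau\log(\bar C+s(C-\bar C))$, so that $\mathcal D=(g(0)-g(1))/2$. Because $\bar C^{-1}\in\mathcal A$, we have $g'(0)=0$. Also $W=\|C-\bar C\|_\tau^2$, and

$$W/\lambda_+^2\le-g''(s)\le W/\lambda_-^2\qquad(0\le s\le1).$$

Integrating twice gives the stated bounds on $\mathcal D$. In particular, $\mathcal D=0$ exactly when $C\in\mathcal A$. Since $J=\Sigma-C^{-1}$ and $\Sigma\in\mathcal A$, this holds exactly when $J\in\mathcal A$. By Step 1, that is the stated condition on $J^\theta$. ∎
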